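# Learning the Reference for Data Distribution Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data distribution valuation asks a buyer to judge vendors' distributions from preview samples. In the model of Xu et al., each of $n$ vendors mixes an unknown ground truth with outliers, and its value is its negated maximum mean discrepancy (MMD) from that ground truth. Without a clean reference, their guarantee carries an error that does not shrink with more data. *Can the reference be learned from the contaminated previews themselves?* We show that it can, even when all vendors share the same outliers. We assume that some unknown classifier in a class of VC dimension $V$ separates genuine data from outliers, that the contamination rates have a bounded density, and that most of the pooled data is genuine. None of these conditions can be dropped, but one certified genuine point can replace the last. For every fixed $n\ge2$ and previews of size $m$, the minimax valuation error is, up to logarithmic factors,
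$$m^{-1/2}+(V/m)^{\frac{n-1}{n+1}} .$$
Thus two vendors suffice for consistency, and three give the same rate in $m$ as knowing the ground truth. We also give a consistent, dimension-free kernel method that runs in polynomial time.

## 1 Introduction

A buyer in a data market usually sees a small preview from each vendor before paying for access to the vendor's distribution. Xu, Wang, Foo, Low and Fanti [1] formalized this setting. Vendor $i$ samples from a Huber mixture $P_i=(1-\epsilon_i)P^*+\epsilon_iQ_i$, and its value is $-d(P_i,P^*)$, where $d$ is the MMD. Since $P^*$ is unavailable, they replace it with the uniform mixture $P_{\mathrm U}$ of the vendors.

This replacement leaves a bias. In their main experiments all vendors have the same outlier distribution $Q$. If $\bar\epsilon$ is the average contamination rate, then
$$d(P_i,P^*)=\epsilon_i\,d(P^*,Q),\qquad d(P_i,P_{\mathrm U})=|\epsilon_i-\bar\epsilon|\,d(P^*,Q).$$
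With unlimited data, the uniform mixture therefore favors the most typical vendor over the cleanest one. Xu et al. ask for a matching lower bound, and argue informally that arbitrarily small error requires further assumptions whose form is unclear [1, App. C, Q6].

Three obstacles stand in the way. *(i)* Every vendor may be contaminated in the same way, so a vote among vendors cannot find $P^*$. *(ii)* An outlier component can imitate genuine data exactly. *(iii)* The distributions are arbitrary, so their densities cannot be estimated. We address these in turn.

***(a) A vote among data points.*** Consider guessing which vendor supplied a given point. Wherever outliers are absent, the conditional distribution of the vendor is one and the same probability vector. If most points are genuine, it is the majority answer.

***(b) Spread in the contamination rates.*** An outlier gives that same answer only if all vendors supply it in exact proportion to their genuine data. Randomness in the rates makes this unlikely, whatever the $Q_i$ are.

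***(c) Forecasts in place of densities.*** We use an online forecaster that is accurate on genuine points and has no guarantee on outliers. A thinning step makes its forecasts on outliers independent of the exact rates.

Our contributions are as follows.

- We learn a reference from the previews and obtain a comparison policy whose margin vanishes for separable data (Theorem 1, Corollary 1). In particular, every VC class can be learned from two unlabeled datasets under our conditions, with unknown class proportions and unrelated negative distributions.
- We prove that the exponent $(n-1)/(n+1)$ is optimal for every $n$ (Theorem 3), and that no assumption can be dropped (Proposition 2).
- We estimate each vendor's share of the genuine data without randomness in the rates (Proposition 1), and give a polynomial-time kernel method with a slower rate (Theorem 2).

## 2 Related Work

**With a given reference.** Data Shapley [2] and the recent Bayesian treatment of distribution valuation [3] use a validation set. The contamination-corrected MMD of [4] uses a clean sample and an audited subset. Classical mixture proportion estimation [5, 6] also starts from a clean sample of one component.

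**Without a given reference.** The methods of [1, 7] use pooled data as the reference and inherit its contamination. Truthful data-sharing mechanisms such as [8] compare an agent with peers who sample from the same distribution.

**Learning from several mixtures.** Classification from unlabeled datasets [9, 10, 11] assumes that both class distributions are shared by all datasets. Decontamination [12] and learning under latent label shift [13] need at least as many sources as latent components. Our $n$ sources have $n+1$ unrestricted components. The closest idea is in [13], which observes that a source classifier maps a class's anchor region to a single point. On a finite domain, the majority principle in (a) underlies median-of-ratios normalization in genomics [14]. To our knowledge, no earlier work gives distribution-free recovery in the present model or its optimal rate.

**Tools.** Our forecaster is the specialist algorithm of [15], whose use for subgroup guarantees follows [16]. Our randomness assumption follows smoothed analysis [17]. The kernel method combines mean matching [18] with a two-copy argument modeled on Kaufman's proof of the projection theorem [19]. The lower bound uses polynomial approximation of Poisson mixtures, in the spirit of [20].

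## 3 Model, Problem Statement and MMD

There are $n\ge2$ vendors. Vendor $i$ independently provides a preview $D_i$ of $m$ i.i.d. points from
$$P_i=(1-\epsilon_i)P^*+\epsilon_iQ_i,\qquad \epsilon_i\in[0,1).$$
A point drawn from $P^*$ is *genuine*. Write
$$M=nm,\qquad P_{\mathrm U}=\frac1n\sum_iP_i,\qquad \bar\epsilon=\frac1n\sum_i\epsilon_i,\qquad a_i=\frac{1-\epsilon_i}{n(1-\bar\epsilon)} .$$
The vector $a$ lists the vendors' shares of the genuine data. It lies in the probability simplex $\triangle$ on $[n]$.

A *filter* is a set $h$ of points to keep. Its error on the pooled data is
$$\operatorname{err}(h)=(1-\bar\epsilon)P^*(h^c)+\frac1n\sum_i\epsilon_iQ_i(h).$$
The buyer knows a class $\mathcal H$ of filters with VC dimension at most $V$, satisfying the usual measurability conditions. The buyer also knows $\beta\ge0$, $L\ge1$ and $\gamma\in(0,1/2)$ such that the following hold.

- **(A1) Separation.** Some unknown $S\in\mathcal H$ satisfies $P^*(S^c)+\frac1n\sum_iQ_i(S)\le\beta$.
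- **(A2) Spread.** After $P^*,Q_1,\dots,Q_n$ and $\epsilon_1\le1-\gamma$ are fixed, $(\epsilon_2,\dots,\epsilon_n)$ is drawn from an unknown density bounded by $L^{n-1}$.
- **(A3) Majority.** Almost surely, $\bar\epsilon\le1/2-\gamma$.

We also consider an alternative to (A3).

- **(A3′) One certified point.** Almost surely, $\bar\epsilon\le1-\gamma$. The buyer may submit one list of preview points and is shown a uniformly random genuine member of it.

For example, (A2) allows independent rates that are uniform on arbitrary intervals of length $1/L$. No vendor needs to be clean, and the $Q_i$ may coincide or overlap in any way. Expectations are over the rates, the previews and the buyer's randomness.

**Observation 1.** Suppose $P^*$ is mutually singular with every $Q_i$, and let $p_i=\frac1n\,dP_i/dP_{\mathrm U}$. For Lebesgue-almost every $\epsilon$, the set $\{x:p(x)=a\}$ has $P_{\mathrm U}$-mass $1-\bar\epsilon$, and $P^*$ is $P_{\mathrm U}$ conditioned on this set.

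*(Proof in App. A.1)* When $\bar\epsilon<1/2$, this is the only level set of $p$ with mass above $1/2$, so $P^*$ is identified.

**Problem statement.** From the previews, find a filter with small error and estimate every value $\Upsilon(P_i)=-d(P_i,P^*)$. The guarantees should be uniform over all markets that satisfy the assumptions.

### 3.1 Maximum Mean Discrepancy

Let $k$ be a positive definite kernel with $k(x,x)\le K$. The MMD [21] is
$$d(P,P')=\|\mathbb E_Pk(X,\cdot)-\mathbb E_{P'}k(X,\cdot)\|,$$
in the norm of the reproducing kernel Hilbert space (RKHS) of $k$. We identify a dataset with its empirical distribution. The MMD satisfies the triangle inequality and $d(P,P')\le\sqrt K\,\|P-P'\|_1$.

## 4 Valuation with a Learned Reference

Set $\ell=0$ if $\beta=0$, and $\ell=\lceil\beta M+\log M\rceil$ otherwise. Define
$$\xi=\frac{(V+n+\ell)\log M}{M},\qquad \eta=\xi^{\frac{n-1}{n+1}},\qquad \tau=\frac{\xi^{1/(n+1)}}{500L}.$$

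The buyer first merges the previews. For $t\le T=\lfloor M/2\rfloor$, draw a vendor $I_t$ uniformly, let $X_t$ be the next unused point of $D_{I_t}$, and draw a uniform mark $U_t\in[0,1]$. If a preview runs out, return an arbitrary answer.

### 4.1 Forecasting the Vendor

For $R\subseteq[T]$, let $\mathcal C(R)$ be the family of subsets of $R$ that differ in at most $\ell$ indices from $\{t\in R:X_t\in h\}$ for some $h\in\mathcal H$. An *expert* is a pair $(A,u)\in\mathcal C(R)\times\triangle$. It is awake at the times in $A$, where it predicts $u$.

Start with the uniform probability measure on experts, and process $t\in R$ in increasing order. The forecast $F_t^R\in\triangle$ is the weighted mean of $u$ over awake experts, or the uniform vector if none is awake. Then multiply the weight of each awake expert by $u_{I_t}/F^R_{t,I_t}$. These forecasts depend only on $(X_t,I_t)_{t\in R}$.

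We estimate $a$ from the forecasts with $R=[T]$.

- Under (A3), let $v$ be the forecast that is the center of the smallest $\ell_1$-ball containing more than half of the forecasts.
- Under (A3′), submit $X_1,\dots,X_T$ and let $v$ be the forecast at the certified point.

**Proposition 1.** Assume (A1). For every fixed $\epsilon$ satisfying (A3), $\mathbb E\|v-a\|_1\le C\sqrt\xi$, where $C$ depends only on $\gamma$.

*(Proof in App. A.2)* Suppose a unit budget is divided according to $v$. A coalition that changes its outliers or raises its contamination rates gains at most $C\sqrt\xi$ in expectation, provided (A1) and (A3) still hold. This is because neither action increases its total share under $a$.

### 4.2 Learning the Reference Distribution

It is tempting to keep the points whose forecasts are near $v$. However, genuine points can pull the forecasts on outliers toward $a$. We therefore rerun the forecaster with each candidate set of genuine points deleted.

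Let $\Theta$ consist of the vectors in $[1/2,1]^n$ whose entries are multiples of $M^{-2}$. Write $(\theta\star u)_i=\theta_iu_i/\sum_j\theta_ju_j$. For $A\in\mathcal C([T])$ and $\theta\in\Theta$, delete $A$, thin the remaining points, and flag those whose forecasts disagree with $v$:
$$R(A,\theta)=\{t\notin A:U_t\le\theta_{I_t}\},$$
$$W(A,\theta)=\{t\in R(A,\theta):\|F_t^{R(A,\theta)}-\theta\star v\|_1>5\tau\}.$$
The indices $O=\{t:U_t\le1/2\}$ survive every thinning. With $O_h=\{t\in O:X_t\in h\}$, choose
$$\hat h\in\arg\max_{h\in\mathcal H}\Big[\,|O_h|-2\max_{A,\theta}|O_h\cap W(A,\theta)|\,\Big].\tag{1}$$
The learned reference is $\hat D=(X_t)_{t\in O_{\hat h}}$, or any dataset if this is empty. The valuation is $\hat\nu(D_i)=-d(D_i,\hat D)$.

**Theorem 1.** Assume (A1), (A2), and either (A3) or (A3′). There is a constant $C$, depending only on $L$ and $\gamma$, such that
$$\mathbb E\operatorname{err}(\hat h)\le C\eta,\qquad \mathbb E\,d(\hat D,P^*)\le C\sqrt K\,(\eta+M^{-1/2}).$$
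Consequently, for every vendor $i$,
$$\mathbb E|\hat\nu(D_i)-\Upsilon(P_i)|\le\sqrt{K/m}+C\sqrt K\,(\eta+M^{-1/2}).$$

*(Proof in App. A.3)* The exponent balances two errors. A fraction of order $\xi/\tau^2$ of the genuine points receives inaccurate forecasts. An outlier's forecast falls near the random share vector with probability about $\tau^{n-1}$, because $\triangle$ has dimension $n-1$.

For $\beta=0$ and fixed $V$ and $n$, the rates are as follows, up to logarithms.

| Vendors | Filter error | Valuation error |
|---|---|---|
| $2$ | $m^{-1/3}$ | $m^{-1/3}$ |
| $3$ | $m^{-1/2}$ | $m^{-1/2}$ |
| $n\ge4$ | $m^{-(n-1)/(n+1)}$ | $m^{-1/2}$ |

The constant $C$ does not depend on $n$, and $\eta\le e^2\xi$ once $n\ge\log M$. So for $\beta=0$ and $\log M\le n\le V$, the filter error is $O(V\log M/M)$. Up to the logarithm, this is the optimal rate when *every* preview point is labeled as genuine or outlier.

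**Corollary 1.** Under the same assumptions, for $\delta\in(0,1)$ let
$$\Delta_\delta=\sqrt{K/m}\,\big(1+\sqrt{2\log(2n/\delta)}\big)+2C\sqrt K\,(\eta+M^{-1/2})/\delta .$$
With probability at least $1-\delta$, for all $i,j$ and every decision margin $\epsilon_\Upsilon\ge0$,
$$\hat\nu(D_i)>\hat\nu(D_j)+\epsilon_\Upsilon+2\Delta_\delta\quad\Longrightarrow\quad\Upsilon(P_i)>\Upsilon(P_j)+\epsilon_\Upsilon .$$

*(Proof in App. A.3)* For the uniform mixture, the margin in [1, Theorem 1] contains the unknown, non-vanishing term $2d(P_{\mathrm U},P^*)$. The margin here involves only known quantities, and it tends to zero when $\beta=0$.

#### 4.2.1 A Polynomial-Time Kernel Variant

Given the traces of $\mathcal H$ on the sample, (1) takes $M^{O(V+n+\ell)}$ operations. Convex programming suffices when the indicator of genuine data can be approximated in the RKHS. Let $\mathcal F_B$ be the RKHS ball of known radius $B$, and write $Pf=\mathbb E_Pf$.

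- **(A1′)** Some $f^*\in\mathcal F_B$ satisfies $P^*|1-f^*|\le\beta$ and $Q_i|f^*|\le\beta$ for every $i$.

Let $\hat P_i$ and $\hat P_{\mathrm U}$ be the empirical distributions. Put $\zeta=\beta+\sqrt{(\log M)/m}$ and
$$\operatorname{gap}_i(f,\rho)=\sup_{g\in\mathcal F_B}|\hat P_i(fg)-\rho\,\hat P_{\mathrm U}(fg)|.$$
This is $B$ times an MMD between reweighted samples. The method has two steps, and returns $\hat f=0$ if either is infeasible.

1. For each $i$, find $\rho_i\in[0,2]\cap\zeta\mathbb Z$ and $f_i\in\mathcal F_B$ with $\hat P_{\mathrm U}(1-f_i)^2\le(1-\gamma)/2$ and $\operatorname{gap}_i(f_i,\rho_i)\le C_1\zeta$.
2. Let $\hat f$ minimize $\hat P_{\mathrm U}(1-f)^2$ over $f\in\mathcal F_B$, subject to $\operatorname{gap}_i(f,\rho_i)\le C_2\zeta$ for all $i$.

By the representer theorem, these are $O(n\sqrt m)$ second-order cone programs in $M$ variables.

**Theorem 2.** Assume (A1′), (A2), (A3) and $\zeta\le1/2$. For suitable $C_1,C_2,C$ depending only on $B,K,L,\gamma$,
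$$\mathbb E\operatorname{err}(\{\hat f\ge1/2\})\le C\sqrt{\zeta\log(1/\zeta)} .$$

*(Proof in App. A.4)* Applying this filter to held-out halves of the previews gives a reference, and hence valuations, with error of the same order. For $\beta=0$ this is $m^{-1/4}$ up to logarithms, in any dimension.

## 5 Lower Bounds

**Theorem 3.** Fix $n\ge2$. Let $k(x,y)=e^{-(x-y)^2}$ on $\mathbb R$, and let $\mathcal H$ consist of the sets of at most $V$ points. Suppose $V\ge400$ and $m\ge V(\log V)^{2n}$. There is $c_n>0$ such that all procedures $\tilde h$ and $\tilde\nu$ based on the previews satisfy
$$\sup\mathbb E\operatorname{err}(\tilde h)\ge c_n\Big(\frac{V}{m\log^2V}\Big)^{\frac{n-1}{n+1}},$$
$$\sup\mathbb E|\tilde\nu-\Upsilon(P_1)|\ge c_n\Big[\frac1{\sqrt m}+\Big(\frac{V}{m\log^2V}\Big)^{\frac{n-1}{n+1}}\Big].$$
The suprema are over markets satisfying (A1)–(A3) with $\beta=0$, $L=150$ and $\gamma=1/4$.

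*(Proof in App. A.5)* This class has VC dimension $V$, so Theorem 1 is minimax optimal in both $V$ and $m$, up to logarithms. The filter $\tilde h$ need not belong to $\mathcal H$.

**Proposition 2.** If any one of (A1), (A2), (A3) is removed, no procedure based only on the previews estimates $\Upsilon(P_1)$ consistently in all markets satisfying the other two.

*(Proof in App. A.5)*

## 6 Discussion

Variation in contamination across vendors can itself supply the missing reference. The number of vendors determines how informative this variation is: two give a cube-root rate, and logarithmically many are nearly as informative as labels.

Our lower bound concerns fixed $n$, exact separation and a worst-case class. We do not claim that the dependence on $\beta$ is optimal. The optimal procedure is exponential in $V$, $n$ and $\ell$, while the polynomial-time one is statistically slower. Whether the optimal rate can be reached efficiently remains open.

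## A Proofs and Derivations

### A.1 For Sec. 3

**Proof of Observation 1.** Choose $S$ with $P^*(S)=1$ and $Q_i(S)=0$ for all $i$. Then $p=a$ almost everywhere on $S$.

Put $\bar Q=\sum_iQ_i$ and $q_i=dQ_i/d\bar Q$. Outside $S$, the equality $p(x)=a$ requires $\epsilon_iq_i(x)/(1-\epsilon_i)$ to be the same for every $i$. Since $\sum_iq_i(x)=1$, for each $x$ this holds only on a null set of $\epsilon$. By Fubini's theorem, for almost every $\epsilon$ it holds only on a $\bar Q$-null set of $x$. ∎

**Useful lemmas.**

**Lemma 1.** If $D$ consists of $m$ i.i.d. points from $P$, then $\mathbb E\,d(D,P)\le\sqrt{K/m}$ and, for $x>0$,
$$\Pr\big(d(D,P)>\sqrt{K/m}+x\big)\le e^{-mx^2/(2K)}.$$

*Proof.* Independence gives $\mathbb E\,d(D,P)^2\le K/m$. Changing one point changes $d(D,P)$ by at most $2\sqrt K/m$, so McDiarmid's inequality gives the tail bound. ∎

**Lemma 2** (consequence of [22, Theorem 5.1]). Consider $T$ i.i.d. observations from $P$ and a class of events of VC dimension at most $V$. With probability at least $1-\delta$, every event $A$ in the class satisfies
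$$P(A)\le2\hat P(A)+4\,\frac{V\log(2T+1)+\log(4/\delta)}{T}.$$

We also use the following elementary inequality for nonzero vectors or measures:
$$\Big\|\frac{x}{\|x\|_1}-\frac{y}{\|y\|_1}\Big\|_1\le\frac{2\|x-y\|_1}{\|x\|_1}.\tag{2}$$
For $\theta,\theta'\in[1/2,1]^n$ and $u,u'\in\triangle$, it implies
$$\|\theta\star u-\theta'\star u'\|_1\le4\|u-u'\|_1+4\|\theta-\theta'\|_\infty.\tag{3}$$

### A.2 For Sec. 4.1

In Apps. A.2 and A.3 we may assume that $\xi$ is below a sufficiently small constant, since otherwise the claims hold by enlarging $C$. Then $1/M\le\xi\le\eta\le\xi^{1/3}$.

Because $\xi\ge(\log M)/m$, a Chernoff bound shows that some preview runs out with probability at most $ne^{-m/6}\le1/M$. At this cost we extend the previews to infinite sequences. Given $\epsilon$, the triples $(X_t,I_t,U_t)$, together with their indicators of being genuine, are then i.i.d.

Let $G\subseteq[T]$ index the genuine points. Given $t\in G$, the variables $X_t\sim P^*$ and $I_t\sim a$ are independent. Put $\Lambda=32M\xi$. Sauer's lemma gives $|\mathcal C(R)|\le M^{V+\ell}$.

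**Lemma 3.** Fix $R$, its points, a set $A\in\mathcal C(R)$, and the labels $I_t$ on $R\setminus A$. If the labels on $A$ are i.i.d. with law $b$, then
$$\Pr\Big(\sum_{t\in A}\|F_t^R-b\|_1^2>\Lambda\Big)\le M^{(V+\ell+n)/2}e^{-\Lambda/8}.$$

*Proof.* Write $F_t=F_t^R$. Each update preserves the total weight. The final weight of the experts with set $A$ is therefore at most one:
$$\frac1{|\mathcal C(R)|}\int_\triangle\prod_{t\in A}\frac{u_{I_t}}{F_{t,I_t}}\,du\le1,$$
where $du$ is the uniform probability measure.

Suppose label $i$ occurs $N_i$ times in $A$. The Dirichlet integral gives
$$\int_\triangle\prod_iu_i^{N_i}\,du=\binom{|A|+n-1}{n-1}^{-1}\binom{|A|}{N_1,\dots,N_n}^{-1}\ge M^{-n}\prod_ib_i^{N_i},$$
because a multinomial probability is at most one. Hence, always,
$$\prod_{t\in A}F_{t,I_t}/b_{I_t}\ge M^{-(V+\ell+n)}.\tag{4}$$

The Hellinger–total variation inequality gives $\sum_i\sqrt{F_{t,i}b_i}\le1-\|F_t-b\|_1^2/8$. Since $F_t$ is determined before $I_t$ is drawn, successive conditioning yields
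$$\mathbb E\prod_{t\in A}\Big(\sqrt{F_{t,I_t}/b_{I_t}}\;e^{\|F_t-b\|_1^2/8}\Big)\le1.$$
Combine this with (4) and Markov's inequality. ∎

**Lemma 4.** For each fixed $\epsilon$, the following hold together with probability at least $1-2/M$.

1. The filter $S$ misclassifies at most $\ell$ of the $T$ points. In particular, $G\cap R\in\mathcal C(R)$ for every $R$.
2. For all $A\in\mathcal C([T])\cup\{\emptyset\}$ and $\theta\in\Theta$, with $R=R(A,\theta)$,
$$\sum_{t\in G\cap R}\|F_t^R-\theta\star a\|_1^2\le\Lambda.\tag{5}$$

*Proof.* The number of mistakes of $S$ is binomial with mean at most $\beta M/2$. It is zero if $\beta=0$. Otherwise it exceeds $\ell$ with probability at most $e^{(e-1)\beta M/2-\ell}\le1/M$.

Fix $\theta$. Condition on all the $X_t$, the set $G$, the indicators $1\{U_t\le\theta_{I_t}\}$, and the labels outside $G$. This determines whether part 1 holds, the family $\mathcal C([T])$, and each $R(A,\theta)$. The labels on $G\cap R(A,\theta)$ are then i.i.d. with law $\theta\star a$, so Lemma 3 applies whenever part 1 holds.

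A union bound over $A$, and then over $\theta$, bounds the remaining failure probability by
$$2M^{V+\ell}\cdot M^{2n}\cdot M^{(V+\ell+n)/2}\cdot M^{-4(V+\ell+n)}\le1/M.\qquad∎$$

**Proof of Proposition 1.** By Hoeffding's inequality, $|G|\ge(1+\gamma)T/2$ except with probability $e^{-\gamma^2T/2}$. Assume this and the event of Lemma 4, and put $\varrho=\sqrt{2\Lambda/(\gamma T)}$.

By (5) with $A=\emptyset$ and $\theta=\mathbf 1$, fewer than $\gamma T/2$ genuine forecasts are farther than $\varrho$ from $a$. So more than half of all forecasts lie within $\varrho$ of $a$. A ball of radius $2\varrho$ about any of these forecasts contains them all.

The majority ball about $v$ therefore has radius at most $2\varrho$. Two majorities intersect, so
$$\|v-a\|_1\le3\varrho=O(\sqrt{\xi/\gamma}).\tag{6}$$
The exceptional events have total probability $O_\gamma(1/M)$. ∎

### A.3 For Sec. 4.2

Let $\epsilon_i^\circ$ be the largest power of $1/2$ not exceeding $\epsilon_i$, and put $\theta_i^\circ=\epsilon_i^\circ/\epsilon_i\in(1/2,1]$. If $\epsilon_i=0$, put $\epsilon_i^\circ=0$ and $\theta_i^\circ=1$. Define
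$$R^\circ=\{t\notin G:U_t\le\theta^\circ_{I_t}\},\qquad u(\epsilon)=\theta^\circ\star a,$$
$$Y=\big|\{t\in R^\circ:\|F_t^{R^\circ}-u(\epsilon)\|_1\le10\tau\}\big|.$$
Thus $Y$ counts the thinned outliers whose forecasts look genuine. The next lemma is the only place in this proof where (A2) is used.

**Lemma 5.** $\mathbb EY\le2T\eta/\gamma$.

*Proof.* Given $\epsilon$, independently for each $t$, the index $t$ belongs to $R^\circ$ with label $i$ with probability $\epsilon_i^\circ/n$. In that case $X_t\sim Q_i$. So the law of $(t,X_t,I_t)_{t\in R^\circ}$ depends on $\epsilon$ only through $\epsilon^\circ$.

It follows that $R^\circ$ and its forecasts are conditionally independent of $\epsilon$ given $\epsilon^\circ$. Therefore
$$\mathbb EY\le T\sum_c\sup_{f\in\triangle}\Pr\big(\epsilon^\circ=c,\ \|u(\epsilon)-f\|_1\le10\tau\big),\tag{7}$$
where $c_1$ is fixed and $c_2,\dots,c_n$ range over $\{1/2,1/4,\dots\}$.

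On the cell $\{\epsilon^\circ=c\}$, put $z_i=\theta_i^\circ(1-\epsilon_i)\le1$, so that $u=z/\sum_jz_j$. The coordinate $z_1\ge\gamma/2$ is fixed. For $i\ge2$ we have $z_i=c_i(1/\epsilon_i-1)$, and hence $|d\epsilon_i/dz_i|=\epsilon_i^2/c_i\le4c_i$.

The map $(z_2,\dots,z_n)\mapsto(u_2,\dots,u_n)$ is injective, with Jacobian determinant
$$\frac{z_1}{(\sum_jz_j)^n}\ge\frac{\gamma}{2n^n}.$$
An $\ell_1$-ball of radius $10\tau$ in $\mathbb R^{n-1}$ has volume $(20\tau)^{n-1}/(n-1)!$. So the term indexed by $c$ in (7) is at most
$$L^{n-1}\cdot\prod_{i\ge2}(4c_i)\cdot\frac{2n^n}{\gamma}\cdot\frac{(20\tau)^{n-1}}{(n-1)!}.$$
Now $\sum_c\prod_{i\ge2}c_i=1$ and $n^n/(n-1)!\le(2e)^{n-1}$. Thus
$$\mathbb EY\le\frac{2T}{\gamma}(160eL\tau)^{n-1}\le\frac{2T\eta}{\gamma}.\qquad∎$$

**Proof of Theorem 1.** Implicit constants depend only on $L$ and $\gamma$. Note that $\Lambda/\tau^2=O(T\eta)$.

*Step 1: the share estimate.* We have $\|v-a\|_1\le\tau$ except with probability $O(\eta)$. Under (A3), this follows from (6), because $\xi/\tau^2=O(\eta)$ is small.

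Under (A3′), we have $|G|\ge\gamma T/2$ except with probability $O(1/M)$. By (5), at most $\Lambda/\tau^2$ genuine forecasts are farther than $\tau$ from $a$. The certified point is one of them with probability $O(\eta)$.

*Step 2: a good event.* Round $\theta^\circ$ up to $\theta^*\in\Theta$. Then $R(G,\theta^*)=R^\circ$ except with probability at most $T/M^2$.

Let $\mathcal E$ be the event that this equality holds, that $\|v-a\|_1\le\tau$, and that the conclusions of Lemma 4 hold. Its complement has probability $O(\eta)$.

*Step 3: the score of $S$.* Work on $\mathcal E$. By (3), a genuine point in $W(A,\theta)$ has a forecast farther than $\tau$ from $\theta\star a$. So (5) gives $|G\cap W(A,\theta)|\le\Lambda/\tau^2$ for all $A$ and $\theta$. Since $S$ makes at most $\ell$ mistakes, its score in (1) is at least
$$|O\cap G|-3\ell-2\Lambda/\tau^2.$$

*Step 4: the score of any filter.* On $\mathcal E$, the pair $(G,\theta^*)$ occurs in (1). By (3), each point of $R^\circ\setminus W(G,\theta^*)$ has a forecast within
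$$5\tau+4\tau+4M^{-2}\le10\tau$$
of $u(\epsilon)$. Here we used $\tau\ge M^{-1/3}/(500L)$ and that $M$ is large. There are therefore at most $Y$ such points.

Since $O\setminus G\subseteq R^\circ$, every $h$ satisfies $|O_h\cap W(G,\theta^*)|\ge|O_h\setminus G|-Y$. Let $N_h$ be the number of points in $O$ that $h$ misclassifies. Its score is at most
$$|O_h|-2|O_h\setminus G|+2Y=|O\cap G|-N_h+2Y.$$
Comparing $\hat h$ with $S$ gives $N_{\hat h}\le3\ell+2\Lambda/\tau^2+2Y$ on $\mathcal E$. By Lemma 5,
$$\mathbb EN_{\hat h}=O(T\eta).\tag{8}$$

*Step 5: the filter error.* Given $\epsilon$, consider the events "the mark is at most $1/2$ and $h$ misclassifies the point." They form a class of VC dimension at most $V$, with probabilities $\operatorname{err}(h)/2$ and empirical frequencies $N_h/T$. Lemma 2 with $\delta=1/M$, together with (8), gives $\mathbb E\operatorname{err}(\hat h)=O(\eta)$.

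*Step 6: the values.* Let $D^*=(X_t)_{t\in O\cap G}$. Given its index set, this is an i.i.d. sample from $P^*$. Its size is at least $\gamma T/4$ except with probability $O(1/M)$. By (2),
$$d(\hat D,D^*)\le2\sqrt K\,N_{\hat h}/|O\cap G|.$$
This bound also holds when $O_{\hat h}$ is empty. Lemma 1 and (8) now give the bound on $\mathbb E\,d(\hat D,P^*)$. Finally,
$$|\hat\nu(D_i)-\Upsilon(P_i)|\le d(D_i,P_i)+d(\hat D,P^*),\tag{9}$$
and Lemma 1 bounds the first term. ∎

**Proof of Corollary 1.** In (9), apply Lemma 1 to each preview with failure probability $\delta/(2n)$. Apply Markov's inequality to $d(\hat D,P^*)$ with failure probability $\delta/2$. All valuation errors are then at most $\Delta_\delta$. ∎

### A.4 For Sec. 4.2.1

**Proof of Theorem 2.** Implicit constants depend only on $B,K,L,\gamma$, and we may assume that $\zeta$ is small. Functions in $\mathcal F_B$ are bounded by $B\sqrt K$. Lemma 1, applied to the kernels $k$ and $k^2$, gives an event $\mathcal E$ of probability at least $1-1/M$ on which
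$$|(\hat P_i-P_i)f|+|(\hat P_i-P_i)(fg)|=O(\zeta)\quad\text{for all }i\text{ and all }f,g\in\mathcal F_B.$$

Put $\rho_i^*=na_i\in[0,2]$. For any bounded $\psi$, the $P^*$ terms cancel in
$$P_i\psi-\rho_i^*P_{\mathrm U}\psi=\epsilon_iQ_i\psi-(1-\epsilon_i)c(\psi),\qquad c(\psi)=\frac{\sum_j\epsilon_jQ_j\psi}{n(1-\bar\epsilon)}.\tag{10}$$

*The first program.* Work on $\mathcal E$. By (A1′) and (10), we have $\operatorname{gap}_i(f^*,\rho_i^*)=O(\zeta)$ and $\hat P_{\mathrm U}(1-f^*)^2=\bar\epsilon+O(\zeta)$. So $f^*$ and the grid point nearest $\rho_i^*$ are feasible if $C_1$ is large enough.

The inequality $(x+y-1)^2\ge0$ is equivalent to $2xy\ge1-(1-x)^2-(1-y)^2$. It gives $\hat P_{\mathrm U}(f_if^*)\ge\gamma/2$. Using each of $f_i$ and $f^*$ as the test function for the other, we obtain
$$\tfrac\gamma2|\rho_i-\rho_i^*|\le\operatorname{gap}_i(f_i,\rho_i)+\operatorname{gap}_i(f^*,\rho_i^*)=O(\zeta).$$

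*The second program.* It follows that $f^*$ is feasible if $C_2$ is large enough, and that $\operatorname{gap}_i(\hat f,\rho_i^*)=O(\zeta)$. Optimality gives $P_{\mathrm U}(1-\hat f)^2\le\bar\epsilon+O(\zeta)$. Expanding the square on the outliers gives
$$\tfrac14\operatorname{err}(\{\hat f\ge\tfrac12\})\le(1-\bar\epsilon)P^*(1-\hat f)^2+\frac1n\sum_i\epsilon_iQ_i\hat f^2\le\frac2n\sum_i\epsilon_iQ_i\hat f+O(\zeta).\tag{11}$$

*Two copies of the market.* Let $f=\hat f\,1_{\mathcal E}$. Let $(\epsilon',f')$ be an independent copy of $(\epsilon,f)$, with the same $P^*$, $Q_i$ and $\epsilon_1$. Put $q_i=Q_i(ff')$.

Since each function is a valid test function for the other, (10) gives bounded random variables $c,c'$ such that, for all $i$,
$$\epsilon_iq_i=(1-\epsilon_i)c+O(\zeta),\qquad\epsilon_i'q_i=(1-\epsilon_i')c'+O(\zeta).$$
Taking $i=1$ shows that $c-c'=O(\zeta)$. Multiply the first equation by $\epsilon_i'$ and the second by $\epsilon_i$, and subtract. This gives $c(\epsilon_i'-\epsilon_i)=O(\zeta)$ for all $i$.

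By (A2), $\Pr(\|\epsilon-\epsilon'\|_\infty\le x)\le\min\{1,(2Lx)^{n-1}\}\le2Lx$. Hence $\mathbb E|c|=O(\zeta\log(1/\zeta))$. By Jensen's inequality and independence,
$$\big(\mathbb E\,\epsilon_iQ_if\big)^2\le\int\big(\mathbb E\,\epsilon_if(x)\big)^2dQ_i(x)=\mathbb E[\epsilon_i\epsilon_i'q_i]\le\mathbb E|c|+O(\zeta).$$
Substituting into (11) proves the theorem. The argument is unchanged if the programs are solved to accuracy $O(\zeta)$. The claim about held-out data follows as in Step 6 of App. A.3. ∎

### A.5 For Sec. 5

**Proof of Theorem 3.** We hide about $V/2$ genuine atoms among many outlier atoms. Put $p=n-1$ and
$$g=V/2,\qquad r=\lceil\log_2(100pV)\rceil,\qquad b=100g(2\sqrt r)^p,$$
$$\kappa=\frac1{300\,b\,(rJ)^p},\qquad\lambda=m\kappa,$$
where $J$ is the least positive integer for which $\lambda\le rJ^2/e$. The assumption on $m$ gives $J^{p+2}\asymp_nm/(Vr^{(3p+2)/2})$. Consequently,
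$$\kappa g\asymp_nr^{-3p/2}J^{-p}\asymp_n\Big(\frac V{m\log^2V}\Big)^{\frac{n-1}{n+1}}.\tag{12}$$

*Step 1: two random markets.* Divide $[2,3]$ into $J$ equal intervals, and take the $r$ Chebyshev nodes of each. A *type* is a vector $q=(q_2,\dots,q_n)$ of nodes, so there are $(rJ)^p$ types.

Independently for each type, draw $\sigma_q$ uniformly from $[1,2]$ and create $\operatorname{Poi}(b\sigma_q)$ outlier atoms of that type. Under hypothesis $j\in\{0,1\}$, also create $N\sim\operatorname{Poi}(jg)$ genuine atoms. Place all these *small atoms* independently and uniformly in $(1,1+\iota)$, where $\iota>0$ is arbitrarily small. Let $Z$ be their total number.

Independently, draw $s=(s_2,\dots,s_n)$ uniformly from $[2,3]^p$, and set $s_1=q_1=1$. When $\kappa Z\le1$, let $P_i$ be proportional to
$$\mu_i=\Big[10\delta_0+\kappa\sum_{x\text{ genuine}}\delta_x\Big]+\frac1{s_i}\Big[(2-\kappa Z)\delta_1+\kappa\sum_{x\text{ outlier}}q_i(x)\delta_x\Big],$$
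where $q(x)$ is the type of $x$. The two brackets, normalized, define $P^*$ and $Q_i$. Neither depends on $s$.

Call the atoms *admissible* if $\kappa Z\le1$ and, under hypothesis 1, $g/2\le N\le3g/2$. Markov's and Chebyshev's inequalities show that this fails with probability at most $0.03$.

Fix admissible atoms. Then $P^*$ has at most $V$ support points and is singular to every $Q_i$, so (A1) holds with $\beta=0$. The brackets have masses $w^*\in[10,11]$ and $w_i\in[1,4]$, with $w_1\le2$. Thus
$$\epsilon_i=\frac{w_i}{w_i+w^*s_i}\le\frac16,\qquad\Big|\frac{d\epsilon_i}{ds_i}\Big|\ge\frac{10}{37^2}>\frac1{150}\quad(i\ge2),$$
and $\epsilon_1\le1/6$ is fixed. So (A2) and (A3) hold.

*Step 2: a more informative experiment.* Reveal $s$, the locations of all small atoms, and independent counts $\operatorname{Poi}(m\mu_i(\{x\}))$ for each small atom $x$ and each vendor $i$. These counts are defined even if $\kappa Z>1$.

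For admissible atoms, this information suffices to simulate the Poisson counts at $0$ and $1$. Each vendor's total count has mean at least $10m$. By Chebyshev's inequality, all totals are at least $m$ except with probability at most $n/(8m)\le0.01$. On that event, randomly subsampling $m$ points per vendor produces exactly i.i.d. previews.

The locations and vendor 1's counts are independent of the types. The remaining count vector of an atom of type $q$ has law
$$f_q=\bigotimes_{i\ge2}\operatorname{Poi}(\lambda q_i/s_i),$$
and that of a genuine atom has law $f_s$. Given $s$ and $\sigma$, the count vectors form a Poisson process with intensity
$$b\sum_q\sigma_qf_q+jgf_s.\tag{13}$$

*Step 3: interpolation.* We claim that for every $s$ there are real coefficients $\alpha_q$ with
$$\sum_q|\alpha_q|\le(2\sqrt r)^p,\qquad\Big\|f_s-\sum_q\alpha_qf_q\Big\|_1\le2p\,2^{-r}.\tag{14}$$

Let $\pi_\mu$ be the Poisson mass function with mean $\mu$. It satisfies
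$$\sum_l\frac{\pi_{\mu+x}(l)\,\pi_{\mu+y}(l)}{\pi_\mu(l)}=e^{xy/\mu}.$$
Differentiating $r$ times in each variable at zero and using Cauchy–Schwarz gives $\|\partial_\mu^r\pi_\mu\|_1\le\sqrt{r!/\mu^r}$. So on $[2,3]$, the $r$th derivative of $x\mapsto\pi_{\lambda x/s_i}$ has $\ell_1$-norm at most $\sqrt{r!}\,(\lambda/4)^{r/2}$.

Interpolate this map at the nodes of the interval containing $s_i$. Apply the Lagrange remainder formula against each test function bounded by one. The $\ell_1$-error at $s_i$ is at most
$$\frac{J^{-r}(\lambda/4)^{r/2}}{\sqrt{r!}}\le\Big(\frac{e\lambda}{4rJ^2}\Big)^{r/2}\le2^{-r}.$$
For Chebyshev nodes, the absolute values of the interpolation coefficients sum to at most $1+\frac2\pi\log r\le2\sqrt r$ [23, Theorem 1.2]. The tensor product over the $p$ coordinates has error at most $(1+2^{-r})^p-1\le2p\,2^{-r}$. This proves (14).

*Step 4: indistinguishability.* Fix $s$. Under hypothesis 1, replace $f_s$ in (13) by its interpolant. The intensity becomes
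$$b\sum_q(\sigma_q+g\alpha_q/b)f_q,$$
which is nonnegative because $g|\alpha_q|/b\le0.01$.

The total variation distance between two Poisson processes is at most the $\ell_1$-distance between their intensities. The replacement therefore costs at most $2pg\,2^{-r}\le0.01$.

The new intensity is that of hypothesis 0 with $\sigma$ translated by $g\alpha/b$. This translation changes the uniform law of $\sigma$ by at most $\sum_qg|\alpha_q|/b\le0.01$ in total variation. So the two experiments are within total variation distance $0.02$.

*Step 5: reduction to testing.* Suppose a procedure has risk at most $\mathcal R$ in every allowed market. Run it on the simulated previews. Under either hypothesis, with probability at least $0.95$, the atoms are admissible, the simulation succeeds, and the loss is at most $100\mathcal R$.

For filters, each small atom has $P_{\mathrm U}$-mass at least $(2\kappa/3)/13\ge\kappa/20$. A filter with error below $\kappa g/80$ therefore misclassifies fewer than $g/4$ small atoms. It keeps fewer than $g/4$ of them under hypothesis 0, and more than $g/4$ under hypothesis 1. If $100\mathcal R<\kappa g/80$, this gives a test with both error probabilities at most $0.05$, contradicting Step 4.

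For values, $P_1$ puts mass exactly $1/6$ on $[1,1+\iota]$ and the rest at $0$. Hence
$$\Upsilon(P_1)=-\Big(\frac16-\frac{\kappa N}{10+\kappa N}\Big)d(\delta_0,\delta_1)+O(\iota).$$
The values under the two hypotheses are separated by at least $\kappa g\,d(\delta_0,\delta_1)/22-O(\iota)$. For small $\iota$, thresholding the estimate gives the same contradiction unless $\mathcal R\ge c\,\kappa g$ for an absolute constant $c>0$. In both cases, (12) gives the claimed rate.

Finally, take $P^*=\delta_0$ and $Q_i=\delta_1$, with $\epsilon_2,\dots,\epsilon_n$ independent and uniform on $[0,1/6]$. Compare $\epsilon_1=0.1$ with $\epsilon_1=0.1+0.01/\sqrt m$. The previews have Kullback–Leibler divergence below $0.01$, while the values differ by a constant times $m^{-1/2}$. Le Cam's two-point bound gives the remaining term. ∎

**Proof of Proposition 2.** In each case we give two markets with the same law of $(P_1,\dots,P_n)$ and different values of $\Upsilon(P_1)$. Use the Gaussian kernel, and let $\mathcal H$ contain all subsets of $\{0,1,2\}$.

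For the first two cases, let $P_i=\operatorname{Ber}(p_i)$, where $p_1=0.45$ and $p_2,\dots,p_n$ are independent and uniform on $[0.45,0.55]$.

*Without (A1).* Take $P^*=\operatorname{Ber}(0.4)$ and $Q_i=\delta_1$, or take $P^*=\operatorname{Ber}(0.6)$ and $Q_i=\delta_0$. In both markets all rates are at most $1/4$, and (A2) holds. The rankings of the vendors are opposite.

*Without (A3).* Take $P^*=\delta_0$ and $Q_i=\delta_1$, or exchange the two. Both markets satisfy (A1) and (A2), and the rankings are again opposite.

*Without (A2).* Let every $P_i$ be $\operatorname{Ber}(1/4)$. Take $P^*=\delta_0$, $Q_i=\delta_1$ and $\epsilon_i=1/4$, or take $P^*=\operatorname{Ber}(1/4)$, $Q_i=\delta_2$ and $\epsilon_i=0$. Both markets satisfy (A1) and (A3). The value is negative in the first and zero in the second. ∎
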